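# Second-Order Asymptotics of Significativity Indices for Agreement Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The significativity of an agreement value is the probability that a uniformly chosen matrix has a lower agreement. Casagrande, Fabris, Girometti, and Pagliarini proved that, for o-minimal agreement measures, the index over $n\times n$ confusion matrices with $m$ tests converges to the index over probability matrices. Known lattice point estimates bound the difference by $O(1/m)$. This work identifies the term of order $1/m$ for every such measure. It then studies the error that remains once this term is subtracted, uniformly in the agreement value. For Cohen's kappa, the error is $m^{-5/3+o(1)}$ for two classes, $m^{-2+o(1)}$ for three classes, and of exact order $m^{-2}$ for four or more. For information agreement with at least eight classes, its exact order is $m^{-2}\log m$.

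## 1 Introduction

When two classifiers label the same data set, their joint behaviour is recorded in a confusion matrix. An agreement measure, such as Cohen's $\kappa$ [7] or information agreement ($IA$) [5], condenses this matrix into one number. That number is often read against a conventional scale, such as the one by Landis and Koch [13].

Casagrande, Fabris, Girometti, and Pagliarini [6] proposed two probabilistic alternatives to these scales. The index $\varrho_{\sigma,n,m}(c)$ is the proportion of $n\times n$ confusion matrices with $m$ tests on which the measure $\sigma$ is below $c$. The index $\rho_{\sigma,n}(c)$ is the analogous proportion of probability matrices. Their main theorem [6, Section 4.2] states that $\varrho_{\sigma,n,m}(c)\to\rho_{\sigma,n}(c)$ when $\sigma$ is scale invariant and $\{\sigma<c\}$ is Riemann-measurable, in particular when this set is o-minimal. The theorem gives no rate, and their plots show a large gap for small data sets.

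A rate follows from the literature on lattice points. Davenport's principle [8], in the o-minimal form due to Barroero and Widmer [1] (see also [11]), gives $\varrho_{\sigma,n,m}(c)-\rho_{\sigma,n}(c)=O(1/m)$. To our knowledge, this is the best available estimate.

This work goes beyond it in two ways. First, Theorem 2 gives the whole term of order $1/m$ for every scale-invariant o-minimal measure. For $\kappa$ and $IA$, this term is $\beta_{\sigma,n}(c)/m$, where $\beta_{\sigma,n}$ compares $\rho_{\sigma,n}$ with the significativity over matrices having one null cell. Second, Theorems 5 and 6 estimate
$$E_{\sigma,n}(m)=\sup_{c\in\mathbb R}\left|\varrho_{\sigma,n,m}(c)-\rho_{\sigma,n}(c)-\frac{\beta_{\sigma,n}(c)}{m}\right|$$
as follows.

| Measure | Classes | Upper bound | Lower bound |
|---|---|---|---|
| $\kappa$ | $n=2$ | $m^{-5/3+\varepsilon}$ | $m^{-5/3}$ |
| $\kappa$ | $n=3$ | $m^{-2}\log^3m$ | $m^{-2}$ |
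| $\kappa$ | $n\ge4$ | $m^{-2}$ | $m^{-2}$ |
| $IA$ | $4\le n\le7$ | $m^{-4/3}$ | not determined |
| $IA$ | $n\ge8$ | $m^{-2}\log m$ | $m^{-2}\log m$ |

For $IA$ with $n\in\{2,3\}$, we only obtain the remainder $o(1/m)$ at each fixed $c\in(0,1)$.

Several ideas come from earlier work. The weight $1/2$ on the facets of a polytope goes back to Ehrhart and Macdonald [14], and expansions for smooth functions on polyhedra are given in [3]. Esseen [10] and Yarnold [20] expressed the lattice error of a statistic by sawtooth integrals. That only rational normal directions matter at the second order is a familiar principle of lattice point theory. Fourier proofs of second-order bounds for quadratic forms are due to Bentkus and Götze [2] and to Buterus, Götze, Hille, and Margulis [4]. Their results concern non-degenerate forms, whereas the form behind $\kappa$ is degenerate and is cut by a simplex. Our rounding map is Madow's systematic sampling [15], and our exponential sum estimates follow classical lines [17, 18].

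The paper is arranged as follows. Section 2 fixes the notation and lists the tools. Section 3 presents the general expansion. Section 4 gives the uniform bounds and the coupling on which they rest. Section 5 concludes, and the appendices contain the longer proofs.

## 2 Basic Notions and Notation

We fix $n\ge2$ and set $k=n^2$ and $d=k-1$. The cells of a matrix are indexed by pairs $(i,j)$ or by $a\in\{1,\dots,k\}$. The set $\mathcal M_{n,m}$ of matrices in $\mathbb N^{n\times n}$ with total $m$ has cardinality
$$\binom{m+d}{d}=\frac{m^d}{d!}\left(1+\frac{dk}{2m}+O(m^{-2})\right).\tag{1}$$
The probability matrices form a simplex $\Delta$, which we place in $\mathbb R^d$ by dropping the last cell. Its volume is $V(\Delta)=1/d!$, and its facets are $\Delta_a=\{x\in\Delta\mid x_a=0\}$.

An *agreement measure* is a function $\sigma:\Delta\to\mathbb R$, extended to $\mathcal M_{n,m}$ by $\sigma(M)=\sigma(M/m)$. This is the scale invariance assumed in [6]. Let $S=\{x\in\Delta\mid\sigma(x)<c\}$. Then
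$$\varrho_{\sigma,n,m}(c)=\frac{|S\cap m^{-1}\mathbb Z^d|}{|\mathcal M_{n,m}|},\qquad \rho_{\sigma,n}(c)=d!\,V(S).$$
Let $\rho^{[a]}_{\sigma,n}(c)$ be the probability that a uniform point of $\Delta_a$ lies in $S$. The *facet correction* is
$$\beta_{\sigma,n}(c)=\frac d2\sum_{a=1}^k\left(\rho^{[a]}_{\sigma,n}(c)-\rho_{\sigma,n}(c)\right).$$
We omit subscripts when no confusion can arise.

The vectors of row and column sums of a matrix are $r$ and $s$. Let $\varphi(t)=t\log t$ with $\varphi(0)=0$, and let $H(r)=-\sum_i\varphi(r_i)$. For $x\in\Delta$, we set
$$D=1-\operatorname{tr}x,\qquad Q=1-\langle r,s\rangle,\qquad \kappa=1-D/Q,$$
$$I=H(r)+H(s)+\sum_a\varphi(x_a),\qquad h=\min\{H(r),H(s)\},\qquad IA=I/h.$$
We put $\kappa=1$ where $Q=0$ and $IA=0$ where $h=0$. Other conventions change $\varrho$ by $O(m^{-2})$. The two measures take values in $[-1,1]$ and $[0,1]$, respectively.

We write $e(t)=e^{2\pi it}$, and $\|t\|$ is the distance from $t$ to $\mathbb Z$. The *sawtooth* $\psi(t)$ equals $t-\lfloor t\rfloor-1/2$ for $t\notin\mathbb Z$ and $0$ for $t\in\mathbb Z$. The notation $A\ll B$ means $A=O(B)$, and $A\asymp B$ means $A\ll B\ll A$. Constants may depend on $n$ and on an exponent $\varepsilon>0$. Throughout, $m$ is large.

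### 2.1 O-Minimal Sets and Lattice Points

*Definable* means definable, with parameters, in an o-minimal expansion of the real field. We use $C^1$ cell decomposition, the definability of dimension, and the uniform bound on the number of components in a definable family [9]. Both $\kappa$ and $IA$ are definable in the real exponential field, which is o-minimal [19].

Let $\nu_m$ give mass $1/m$ to each point of $m^{-1}\mathbb Z$. On $\mathbb R^l$, let $\mu_j$ be the product of $\nu_m$ in the first $j$ coordinates and Lebesgue measure in the others. The next lemma is Davenport's principle [1, 8] for these mixed measures.

**Lemma 1.** *If $A$ ranges over a definable family of subsets of a fixed bounded set in $\mathbb R^l$, then $\mu_j(A)=V(A)+O(1/m)$ uniformly, for $0\le j\le l$.*

*Proof.* Let $y$ collect the coordinates other than $x_j$, let $\mu_j'$ be the corresponding factor of $\mu_j$, and let $A_y$ be the fibre over $y$. Then
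$$\mu_j(A)-\mu_{j-1}(A)=\int\big(\nu_m(A_y)-V(A_y)\big)\,d\mu'_j(y).\tag{2}$$
The fibres have boundedly many components, so the integrand is $O(1/m)$. ∎

### 2.2 Classical Estimates

We use the following results.

* **Esseen's inequalities** [16]. If $Z'$ has a density bounded by $C$, then for every real random variable $Z$ and every $T>0$,
$$\sup_t|\mathbb P(Z<t)-\mathbb P(Z'<t)|\ll \frac CT+\int_{-T}^T|\mathbb Ee(\lambda Z)-\mathbb Ee(\lambda Z')|\frac{d\lambda}{|\lambda|}.$$
Moreover, a finite measure $\nu$ gives mass $O(T^{-1}\int_{-T}^T|\hat\nu|)$ to every interval of length $1/T$.
* **Van der Corput's tests** [17, Theorems 5.9 and 5.11]. A sum of $e(f(t))$ over $N\ge2$ consecutive integers is $O(N\Lambda^{1/2}+\Lambda^{-1/2})$ if $|f''|\asymp\Lambda$ on the range. It is $O(N\Lambda^{1/6}+N^{1/2}\Lambda^{-1/6})$ if $|f'''|\asymp\Lambda$ there.
* **The Erdős–Turán and Koksma inequalities** [12]. If $g$ is $1$-periodic, has mean zero, and has bounded variation on a period, then for every integer $T\ge1$,
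$$\sum_{i=1}^Ng(t_i)\ll_g \frac NT+\sum_{l=1}^T\frac1l\Big|\sum_{i=1}^Ne(lt_i)\Big|.$$

## 3 Significativity Relation at the Second Order

A hyperplane $L=\{x\in\mathbb R^d\mid\langle p,x\rangle=b\}$ is *rational* if $p\in\mathbb Z^d$ is primitive. The number $b$ may be any real. We endow $L$ with $d!/|p|$ times its Euclidean measure, so that each facet of $\Delta$ has measure $d$.

Let $s_L^0$ be the measure of $S\cap L$. Let $s_L^\pm$ be the measure of the set of $x\in L$ such that $x\pm tp\in S$ for all small $t>0$. We define
$$\Theta_L(m)=(s_L^+-s_L^-)\,\psi(mb)+\Big(s_L^0-\frac{s_L^++s_L^-}2\Big)\mathbf 1_{\mathbb Z}(mb).$$
This does not depend on the sign of $(p,b)$. It vanishes unless $L$ belongs to the set $\mathcal L$ of rational hyperplanes with $\dim(L\cap\partial S)=d-1$.

**Theorem 2.** *If $S$ is definable, then $\mathcal L$ is finite and*
$$\varrho_{\sigma,n,m}(c)=\rho_{\sigma,n}(c)+\frac1m\Big(\sum_{L\in\mathcal L}\Theta_L(m)-\frac{dk}2\rho_{\sigma,n}(c)\Big)+o\Big(\frac1m\Big).$$

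*Proof.* See Appendix A. ∎

The coefficient of $1/m$ may oscillate.

**Example 1.** Let $n=2$, $\sigma(x)=\operatorname{tr}x$, and $0<c<1$. Besides the facets, $\mathcal L$ contains the plane $x_{12}+x_{21}=1-c$, for which $s^+=6c(1-c)$ and $s^0=s^-=0$. Theorem 2 gives
$$\varrho(c)=3c^2-2c^3+\frac{6c(1-c)}m\Big(\lceil mc\rceil-mc+\frac12-2c\Big)+o\Big(\frac1m\Big).$$

When the level set has no rational flat part, only the facets contribute.

**Corollary 3.** *Let $\sigma$ be definable and continuous outside a closed definable set of dimension at most $d-2$. If $\{\sigma=c\}$ contains no non-empty relatively open subset of a rational hyperplane, then*
$$\varrho_{\sigma,n,m}(c)=\rho_{\sigma,n}(c)+\beta_{\sigma,n}(c)/m+o(1/m).\tag{3}$$

*Proof.* The boundary of $S$ lies in the union of $\partial\Delta$, $\{\sigma=c\}$, and the exceptional set. Hence, $\mathcal L$ consists of hyperplanes of facets. For these, $b$ is an integer. At almost every point of $\Delta_a$, the measure $\sigma$ is continuous and differs from $c$. With $p$ pointing inwards, this gives $s^0=s^+=d\,\rho^{[a]}$ and $s^-=0$. Thus, $\Theta_L=d\,\rho^{[a]}/2$. ∎

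**Corollary 4.** *Eq. (3) holds for $IA$, for every $n\ge2$ and every $c\in(0,1)$.*

*Proof.* The measure $IA$ is continuous outside $\{h=0\}$, which has dimension $n-1\le d-2$. Suppose that $\{IA=c\}$ contains an open piece of a hyperplane $L$. After shrinking the piece and possibly transposing, $I-cH(r)$ vanishes on it.

If $L$ supports a facet, then $I-cH(r)$ vanishes on the whole facet by analyticity and continuity. But the facet contains a permutation matrix divided by $n$, where this function equals $(1-c)\log n\neq0$.

Otherwise, the piece contains an interior point $x$ of $\Delta$. Along a direction $u$ with null row sums, the second derivative of $I-cH(r)$ is
$$\sum_{i,j}\frac{u_{ij}^2}{x_{ij}}-\sum_j\frac{(\sum_iu_{ij})^2}{s_j}.$$
If $n\ge3$, some $u\ne0$ parallel to $L$ has null row and column sums, and this expression is positive. If $n=2$, some $u\neq0$ parallel to $L$ has null row sums. By the Cauchy–Schwarz inequality, the expression vanishes only if $u_{ij}=x_{ij}\alpha_j$ for some $\alpha\ne0$. Then $x\alpha=0$, so $x$ has rank one and $I=0<cH(r)$. Each case is contradictory, and Corollary 3 applies. ∎

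## 4 Uniform Error Bounds

In this section and in Appendices B and C, no constant depends on $c$.

**Theorem 5.** *For Cohen's $\kappa$ and every $\varepsilon>0$,*
$$m^{-5/3}\ll E_{\kappa,2}(m)\ll m^{-5/3+\varepsilon},\qquad m^{-2}\ll E_{\kappa,3}(m)\ll m^{-2}\log^3m,$$
*and $E_{\kappa,n}(m)\asymp m^{-2}$ for $n\ge4$. Moreover, when $n=2$ and $c<1$,*
$$\varrho(c)-\rho(c)-\beta(c)/m\ll m^{-2+\varepsilon}/(1-c).$$

*Proof.* See Appendix B. ∎

Thus, for two classes, the loss in the exponent comes from agreement values close to $1$.

**Theorem 6.** *If $n\ge4$, then $E_{IA,n}(m)\ll m^{-4/3}$. If $n\ge8$, then $E_{IA,n}(m)\asymp m^{-2}\log m$.*

*Proof.* See Appendix C. ∎

The correction does not vanish, so the convergence proved in [6] has order exactly $1/m$ for both measures.

**Corollary 7.** *For every $n\ge2$, we have $\beta_{\kappa,n}(c)<0$ for $c<1$ close to $1$, and $\beta_{IA,n}(c)<0$ for small $c>0$. For $\kappa$ with $n\ge2$, and for $IA$ with $n\ge4$,*
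$$\lim_{m\to\infty}m\sup_c|\varrho(c)-\rho(c)|=\sup_c|\beta(c)|>0.$$

*Proof.* Let $\theta=1-c>0$ be small. Since $\kappa\ge c$ forces $D\le\theta$, we have $1-\rho\ll\theta^{n^2-n}$. Near the identity matrix divided by $n$, we have $Q\ge1/3$, so $D\le\theta/3$ implies $\kappa\ge c$. Hence, $1-\rho^{[a]}\gg\theta^{n^2-n-1}$ for every off-diagonal cell $a$, and $\beta_{\kappa,n}(c)<0$.

For $IA$, use as coordinates the marginals and the cells $(i,j)$ with $i,j<n$. Near the uniform matrix, $IA\ll\sum(x_{ij}-r_is_j)^2$. This gives $\rho\gg c^{(n-1)^2/2}$. On the facet $x_{11}=0$, we have $I\ge r_1s_1$, because $I$ is the sum of the non-negative terms $x_{ij}\log(x_{ij}/r_is_j)-x_{ij}+r_is_j$. So $IA<c$ forces $r_1s_1\ll c$ and, by Pinsker's inequality, $|x_{ij}-r_is_j|\ll\sqrt c$. By symmetry, every facet satisfies
$$\rho^{[a]}\ll c^{((n-1)^2-1)/2}\cdot c\log(1/c)=o(\rho).$$
Thus, $\beta_{IA,n}(c)<0$. The limit follows from Theorems 5 and 6. ∎

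### 4.1 Rounding Probability Matrices

For a real matrix $x$ with total $1$, let $z_a=x_1+\dots+x_a$ and $z_0=0$. For $u\in[0,1)$, define
$$(R_ux)_a=\frac{\lfloor mz_a+u\rfloor-\lfloor mz_{a-1}+u\rfloor}m .$$
The matrix $R_ux$ has total $1$, and $m(R_ux)_a$ is the floor or the ceiling of $mx_a$. The average of $R_ux$ over $u$ is $x$. Moreover, $R_u(x+v/m)=R_ux+v/m$ for every integer matrix $v$ with total $0$.

Let $X$ be uniform on $\Delta$, let $u$ be uniform on $[0,1)$ and independent of $X$, and set $Y=R_uX$.

**Lemma 8.** *There is a random matrix $\epsilon\in\{0,1\}^{n\times n}$, each entry of which is $0$ with probability $1/2$, such that*
$$\mathbb P(Y=M/m)=d!\,m^{-d}\,\mathbb P(M\ge\epsilon)\qquad\text{for all }M\in\mathcal M_{n,m},$$
*where the inequality is entrywise.*

*Proof.* For fixed $u$, the solutions of $R_ux=M/m$ are given by $mx_a=M_a+U_a-U_{a-1}$, where $U_0=U_k=u$ and $(U_1,\dots,U_d)\in[0,1)^d$. This parametrisation has Jacobian $m^{-d}$. The point $x$ lies in $\Delta$ exactly when $M_a\ge\epsilon_a:=\lceil U_{a-1}-U_a\rceil$ for all $a$. ∎

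**Lemma 9.** *Let $\sigma$ be definable and let $Z_m(c)=\mathbb P(\sigma(Y)<c)-\mathbb P(\sigma(X)<c)$. Then, uniformly in $c$,*
$$\varrho(c)-\rho(c)-\beta(c)/m=Z_m(c)+O(m^{-2}).$$

*Proof.* The weight $\mathbb P(M\ge\epsilon)$ is $1$ if $M$ has no null cell and $1/2$ if it has exactly one. Only $O(m^{d-2})$ matrices have more. Applying Lemma 1 on each facet, we obtain
$$d!\,m^{-d}|S\cap m^{-1}\mathbb Z^d|=\rho+Z_m+\frac d{2m}\sum_a\rho^{[a]}+O(m^{-2}).$$
Lemma 1 in $\mathbb R^d$ then shows that $Z_m=O(1/m)$. The claim follows from Eq. (1). ∎

## 5 Conclusion

For every scale-invariant o-minimal agreement measure, the difference between the two significativity indices has an explicit term of order $1/m$. This term is determined by the rational flat parts of the boundary of $\{\sigma<c\}$. For Cohen's $\kappa$, we found the exponent of the remaining uniform error for every number of classes, and its exact order for $n\ge4$. For $IA$, we found the exact order for $n\ge8$.

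The correction does not depend on $m$ and only involves uniform distributions on simplices. It can therefore be estimated with the sampler used in [6] for $\rho_{\sigma,n}$.

The exact order for $IA$ with $n\le7$ remains open, as do the lower-order factors for $\kappa$ with $n\le3$. We have not tracked how the constants depend on $n$.

## A Proof of Theorem 2

**Lemma 10.** *Let $U\subset\mathbb R^{d-1}$ be bounded, open, and definable. Let $f\in C^1(U)$ satisfy $\nabla f\notin\mathbb Q^{j-1}\times\{0\}^{d-j}$ almost everywhere. If $g$ is $1$-periodic, Riemann-integrable, and of mean zero, then $\int_Ug(mf)\,d\mu_j'\to0$.*

*Proof.* By Weyl's criterion, we may take $g(t)=e(lt)$ with $l\in\mathbb Z\setminus\{0\}$. The set $U'$ on which $l\nabla f\notin\mathbb Z^{j-1}\times\{0\}^{d-j}$ is open and has full measure in $U$. For $y_0\in U'$, choose $w\in\mathbb Z^{j-1}\times\mathbb R^{d-j}$ such that $l\langle w,\nabla f(y_0)\rangle\notin\mathbb Z$.

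The measure $\mu'_j$ is invariant under translation by $w/m$. Also, $mf(y+w/m)-mf(y)\to\langle w,\nabla f(y)\rangle$ locally uniformly. So, for every continuous $\chi$ supported near $y_0$,
$$\int\chi\,\big(1-e(l\langle w,\nabla f\rangle)\big)\,e(lmf)\,d\mu_j'\to0 .$$
The bracket does not vanish near $y_0$. By a partition of unity, $\int\chi\,e(lmf)\,d\mu'_j\to0$ for every continuous $\chi$ with compact support in $U'$. Finally, for $0\le\chi\le1$ we have $\int_U(1-\chi)\,d\mu_j'\to\int_U(1-\chi)\,dy$, which can be made arbitrarily small. ∎

*Proof of Theorem 2.* The boundary $\partial S$ is a finite union of cells of dimension at most $d-1$. A hyperplane meeting it in dimension $d-1$ contains an open subset of a $(d-1)$-dimensional cell, and distinct hyperplanes give disjoint open subsets. So these hyperplanes form a countable definable set, which must be finite. In particular, $\mathcal L$ is finite.

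We evaluate Eq. (2) for $A=S$ and a fixed $j$. Take a $C^1$ cell decomposition, with $x_j$ as the last coordinate, that partitions $S$ and every $L\in\mathcal L$. By Lemma 1, base cells of dimension less than $d-1$ contribute $O(m^{-2})$.

Let $U$ be an open base cell in the projection of $S$, and let $f$ be one of the graphs over it. Let $\iota^0,\iota^+,\iota^-\in\{0,1\}$ record whether $S$ contains the graph, the band above it, and the band below it. An open interval $(t,t')$ contains
$$t'-t+\psi(t)-\psi(t')-\tfrac12\mathbf 1_{\mathbb Z}(t)-\tfrac12\mathbf 1_{\mathbb Z}(t')$$
integers. Hence, the graph contributes $m^{-1}\int_Ug(mf)\,d\mu'_j$ to Eq. (2), where
$$g=(\iota^+-\iota^-)\psi+\Big(\iota^0-\frac{\iota^++\iota^-}2\Big)\mathbf 1_{\mathbb Z}.$$
If $g\not\equiv0$, the graph lies in $\partial S$. We distinguish two cases.

*The graph lies in some $L\in\mathcal L$ whose normal $p$ has $p_j$ as its last non-zero entry.* We may assume $p_j>0$. Then $mf(y)=(mb-\sum_{i<j}p_imy_i)/p_j$. Since $p$ is primitive, each residue of $\sum_{i<j}p_imy_i$ modulo $p_j$ has $\mu_j'$-measure $V(U)/p_j+o(1)$ in $U$. Both $\psi$ and $\mathbf 1_{\mathbb Z}$ satisfy $\sum_{l=0}^{p_j-1}g((t-l)/p_j)=g(t)$. So the integral is $g(mb)V(U)/p_j+o(1)$. The graph has measure $d!\,V(U)/p_j$ in $L$. Thus, the graphs in $L$ together contribute $\Theta_L(m)/(d!\,m)+o(1/m)$.

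*The graph lies in no such hyperplane, and $g\not\equiv0$.* Suppose that $\nabla f=q$ on a set of positive measure, for some $q\in\mathbb Q^{j-1}\times\{0\}^{d-j}$. This set is definable, so it contains a ball. A piece of the graph then lies in a hyperplane $L$ as in the first case. Since the decomposition partitions $L$, the whole graph lies in $L$, a contradiction. Hence, Lemma 10 applies and the contribution is $o(1/m)$.

Each $L\in\mathcal L$ falls under the first case for exactly one $j$. Summing over $j$, we get
$$d!\,\mu_d(S)=\rho+\frac1m\sum_{L\in\mathcal L}\Theta_L(m)+o(1/m),$$
and Eq. (1) completes the proof. ∎

## B Proof of Theorem 5

We may assume $\theta=1-c\in[0,2]$. Let $F=D-\theta Q$. Except at $n$ vertices of $\Delta$, we have $\kappa<c$ if and only if $F>0$.

For $i\ne j$, let $v_{ij}$ have $1$ in the cells $(i,i),(j,j)$, have $-1$ in the cells $(i,j),(j,i)$, and be null elsewhere. It preserves the marginals, so $F(x+tv_{ij})=F(x)-2t$. We set
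$$g(t)=\min\{1,\max\{0,(1+t)/2\}\},\qquad\omega=\mathbf 1_{(0,\infty)}-g.$$
The function $\omega$ is supported in $[-1,1]$, has bounded variation, and has integral zero.

**Lemma 11.** *We have $Z_m(c)=\mathbb E\,\omega(mF(Y))+O(\tau m^{-2})$, where $\tau=1$ for $n\ge3$ and $\tau=\log m$ for $n=2$.*

*Proof.* We first show that, for fixed $C$, the set $\{|F|\le C/m\}$ has measure $O(\tau/m)$ in each facet. If $n\ge3$, some $v_{ij}$ is parallel to the facet, and the claim follows.

If $n=2$, then $F=(1-\theta)D-2\theta\det x$. In suitable coordinates $p,q\in[0,1]$ on the facet, $F$ equals
$$(1-\theta)(p+q)+2\theta pq\qquad\text{or}\qquad(1-\theta)(1-p-q)-2\theta pq.$$
It is affine in $p$ with slope $\pm(1-\theta+2\theta q)$. This slope is at most $\eta$ in modulus on a set of $q$ of measure $O(\eta)$, uniformly in $\theta$. Integration over $q$ gives the claim.

Up to $O(m^{-d})$, the difference $Z_m(c)-\mathbb E\,\omega(mF(Y))$ is the expectation of
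$$g(mF(Y))-g(mF(X))-\omega(mF(X)).$$
We integrate this along the lines parallel to $v=v_{12}$. On such a line, it vanishes outside the segment $\{|F|\le C/m\}$, for a suitable $C$. This segment has length $O(1/m)$. The lines on which it contains an endpoint of the chord in $\Delta$ have measure $O(\tau/m)$, so they contribute $O(\tau m^{-2})$.

On every other line that contributes, the segment lies in $\Delta$, and we may integrate over the whole line $x_t=x_0+tv$. The term with $\omega$ integrates to zero. We have $R_ux_{t+1/m}=R_ux_t+v/m$ and
$$\sum_{j\in\mathbb Z}\big(g(y-2j)-g(y'-2j)\big)=\frac{y-y'}2.$$
So the remaining terms integrate to $\frac m2\int_0^{1/m}(F(R_ux_t)-F(x_t))\,dt$. Since $F$ is quadratic and the rounding is unbiased, the average of this over $u$ is $O(m^{-2})$. ∎

By Lemma 8, $\mathbb E\,\omega(mF(Y))$ is $d!$ times an average, over $\epsilon$, of the sums
$$W=m^{-d}\sum_{M\in\mathcal M_{n,m},\ M\ge\epsilon}\omega(f(M)),$$
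where
$$f(M)=mF(M/m)=(1-\theta)m-\operatorname{tr}M+\frac\theta m\sum_{i,j}r_jM_{ij}.$$
From now on, $r$ and $s$ are the integer marginals of $M$. A matrix contributing to $W$ has off-diagonal sum at most $\theta m+1$. If $\theta\le1/m$, this gives $W\ll m^{n-1-d}\le m^{-2}$. We therefore assume $\theta>1/m$.

Let $\gamma(t)=\min\{1,1/(m\|t\|)\}$ and $\Phi(t)=\log(2+t)/(1+t)$.

**Lemma 12.** *Let $\alpha=b/q+\eta$, where $\gcd(b,q)=1$, $1\le q\le4m$, and $|\eta|\le1/(4mq)$. Then*
$$B(\alpha):=\sup_{t\in\mathbb R}\frac1m\sum_{|z|\le m}\gamma(\alpha z+t)\ll\frac{\log m}m+\frac{\Phi(m^2|\eta|)}q.$$

*Proof.* Split the integers $z$ into classes modulo $q$, each with $O(m/q)$ elements. Note that $|\eta z|\le1/(4q)$. All but at most two classes satisfy $\|bz/q+t\|\ge1/q$, and hence $\|\alpha z+t\|\gg\|bz/q+t\|$. Together, they contribute $O(\log(2q)/m)$.

In each remaining class, the numbers $\alpha z+t$ form, modulo $1$, a progression of step $q|\eta|$ inside an interval of length $1/2$. Such a class contributes
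$$\ll\frac1m\sum_{1\le j\ll m/q}\min\Big\{1,\frac1{mq|\eta|j}\Big\}\ll\frac{\Phi(m^2|\eta|)}q .\qquad∎$$

**Lemma 13.** *We have $W\ll m^{-2}$ for $n\ge4$ and $W\ll m^{-2}\log^3m$ for $n=3$.*

*Proof.* Let $\nu=m^{-d}\sum\delta_{f(M)}$, where the sum is over the $M\ge\epsilon$ in $\mathcal M_{n,m}$ with $M_{12},M_{21}\le\theta m+1$. Then $W=\int\omega\,d\nu$.

Take a probability density $J(t)\ll(1+|t|)^{-4}$ whose Fourier transform is supported in $[-1,1]$, and let $J_m(t)=mJ(mt)$. We have
$$|\omega-\omega*J_m|(t)\ll\int(1+m|t-t'|)^{-3}\,|d\omega|(t'),\qquad|\hat\omega(\lambda)|\ll\min\{|\lambda|,|\lambda|^{-1}\}.$$
Fourier inversion for $\omega*J_m$, and Esseen's second inequality for the error, give
$$W\ll\int_0^m\big(\min\{\lambda,\lambda^{-1}\}+m^{-1}\big)|\hat\nu(\lambda)|\,d\lambda.\tag{4}$$

Let $K=\min\{3,n-1\}$ and $\alpha=\theta\lambda/m\in[0,2]$. We parametrise $M$ by $r$ and by its first $n-1$ columns. For $i\le K$, raising $M_{ii}$ by one lowers $M_{in}$ by one and changes $f$ by $\theta(r_i-r_n)/m-1$. So the sums over $M_{11},\dots,M_{KK}$ factor into geometric sums, the $i$-th of which is $O(m\gamma(\alpha(r_i-r_n)-\lambda))$.

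Each other entry takes $O(m)$ values, and $M_{12},M_{21}$ take only $O(\theta m)$. Each vector $(r_i-r_n)_{i\le K}$ comes from $O(m^{n-1-K})$ vectors $r$. Hence,
$$|\hat\nu(\lambda)|\ll\theta^2B(\alpha)^K.$$

By Dirichlet's theorem, every $\alpha\in[0,2]$ has an approximation as in Lemma 12, with $0\le b\le3q$. We insert that lemma in Eq. (4) and collect three contributions.

* The term $\log m/m$ contributes $O(m^{-K}\log^{K+1}m)$.
* When $b=0$, we have $q=1$ and $m^2\eta=\theta m\lambda\le m$. The contribution is
$$\ll\theta^2(\theta m)^{-2}\int_0^m(1+t)\Phi(t)^K\,dt.$$
* When $b\ge1$, we have $\alpha\ge b/(2q)$. The weight in Eq. (4) is at most $2/\lambda$, and $d\lambda/\lambda=d\alpha/\alpha$. The contribution is
$$\ll\sum_{q\le4m}\sum_{b\le3q}\frac qb\,q^{-K}m^{-2}\ll m^{-2}\sum_{q\le4m}q^{1-K}\log(2q).$$

All three are $O(m^{-2})$ for $K=3$ and $O(m^{-2}\log^3m)$ for $K=2$. ∎

For $n=2$, we use the $1$-periodic function $\tilde\omega(t)=\sum_{j\in\mathbb Z}\omega(2t-2j)$, which has mean zero. This implies
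$$\int_T^{T'}\tilde\omega(a+y^2)\,dy\ll\frac1{1+T}\qquad(0\le T\le T'),\tag{5}$$
uniformly in $a\in\mathbb R$. So the improper integral $\Psi(a)=\int_{\mathbb R}\tilde\omega(a+y^2)\,dy$ defines a continuous periodic function. Its Fourier coefficient of index $2$ is that of $\tilde\omega$ times $\int_{\mathbb R}e(2y^2)\,dy$, and neither factor vanishes. Hence, $\Psi(a)+\Psi(a+1/2)$ is not identically zero.

**Lemma 14.** *Let $n=2$. Then $W\ll m^{-2+\varepsilon}/\theta$. If $\theta\le m^{-1/3}$, then*
$$m^3W=\sqrt{m/\theta}\sum_{|w|\le\theta m/2}\Psi(a_w)+O(m+\theta^2m^2),\qquad a_w=\frac w2-\frac{\theta m}4-\frac{\theta w^2}{4m},\tag{6}$$
*where $w$ runs over the integers.*

*Proof.* Use the coordinates $r_1$, $s_1$, and $t=M_{11}$. Then $f=f_0(r_1,s_1)-2t$, where $f_0$ is quadratic. For fixed $r_1$, it is affine in $s_1$ with slope $1+\theta z/m$, where $z=r_1-r_2$.

Exactly one integer $t$ gives $f\in(-1,1]$, and for it $\omega(f)=\tilde\omega(f_0/2)$. Each of the four constraints $M\ge\epsilon$ reads $t\ge\ell$ or $t\le\ell$, with $\ell$ an integer-valued affine function of $(r_1,s_1)$. For this $t$, they are equivalent to $f_0-2\ell>-1$ and $f_0-2\ell\le1$, respectively. Thus, $m^3W$ is the sum of $\tilde\omega(f_0/2)$ over the pairs $(r_1,s_1)$ that satisfy these four inequalities. We call such pairs admissible.

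For fixed $r_1$, the admissible $s_1$ form an interval. The Erdős–Turán and Koksma inequalities with $T=m$, together with $\|y/2\|\ge\|y\|/2$, give
$$m^3W\ll m+\sum_{l\le m}\frac1l\sum_{|z|\le m}\min\{m,\|lz\theta/m\|^{-1}\}.$$
The terms with $z=0$ contribute $O(m\log m)$. For $l$ in a dyadic range $[N,2N)$, each product $l|z|\in[1,2Nm]$ occurs $O(m^\varepsilon)$ times, by the divisor bound. The corresponding points $l|z|\theta/m$ are spaced by at least $\theta/m$ and lie in $O(N)$ unit intervals. The distinct points in each unit interval contribute $O(\theta^{-1}m\log m)$ to the sum of the minima. Summing over $N$ and renaming $\varepsilon$ proves the first claim.

Now let $\theta\le m^{-1/3}$. Fix $w=r_1-s_1=M_{12}-M_{21}$, where we may assume $|w|\le\theta m+1$. Put $p=r_1-(m+w)/2$ and $y=p\sqrt{\theta/m}$. If $D'$ is the off-diagonal sum of $M$, then
$$f=D'-\frac{\theta m}2+2y^2-\frac{\theta w^2}{2m}.$$
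Since $D'\equiv w\pmod 2$, we have $f_0/2\equiv a_w+y^2\pmod1$. The selected matrix has $D'=\theta m/2-2y^2+O(1)$. Its off-diagonal entries are $(D'\pm w)/2$, and its diagonal entries are $(m-D')/2\pm p$.

Let $j=\theta m/2-|w|$. The admissible $r_1$ form $O(1)$ runs of consecutive integers, because they are defined by quadratic inequalities. For a suitable constant $C$, there are none if $j<-C$. If $j>C$, they include all those with $|y|\le\sqrt j/4$.

As a function of $p\in[-m,m]$, the summand has total variation $O(\theta m)$. So we may replace the sum by an integral at the cost $O(\theta m)$. By Eq. (5), for $j\ge-C$, the sum over $r_1$ equals
$$\sqrt{m/\theta}\,\big(\Psi(a_w)+O((1+|j|)^{-1/2})\big)+O(\theta m).$$
Summation over $w$ gives Eq. (6). ∎

*Proof of Theorem 5.* Lemmas 9, 11, and 13 give the upper bounds for $n\ge3$.

For $n=2$, the first part of Lemma 14 gives the bound $m^{-2+\varepsilon}/\theta$, which is at most $m^{-5/3+\varepsilon}$ when $\theta\ge m^{-1/3}$. For $1/m<\theta\le m^{-1/3}$, Eq. (6) gives $m^3W\ll\theta^{1/2}m^{3/2}\le m^{4/3}$. This proves the upper bounds for $n=2$.

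For the lower bound with $n=2$, choose $a^*$ with $\Psi(a^*)+\Psi(a^*+1/2)\ne0$, and fix a small $\delta>0$. Choose $\theta=\delta m^{-1/3}+O(1/m)$ such that $-\theta m/4\equiv a^*\pmod1$. In Eq. (6), we have $a_w\equiv a^*+w/2+O(\delta^3)\pmod 1$. By the continuity of $\Psi$, the main term has modulus $\gg\delta^{1/2}m^{4/3}$, and it does not depend on $\epsilon$. The error is $O(m+\delta^2m^{4/3})$. For small enough $\delta$, Lemmas 9 and 11 give $E_{\kappa,2}(m)\gg m^{-5/3}$.

Finally, let $n\ge3$. Every value $\kappa(M)$ is a fraction with denominator at most $m^2$. So $\varrho$ is constant on $(0,m^{-2}]$. On the other hand,
$$\rho+\frac\beta m=\Big(1-\frac{dk}{2m}\Big)\rho+\frac d{2m}\sum_a\rho^{[a]}$$
increases by at least half as much as $\rho$ on every interval. At the uniform matrix, $\kappa$ vanishes and has a non-zero gradient. Thus, $\rho(m^{-2})-\rho(m^{-2}/2)\gg m^{-2}$, and $E_{\kappa,n}(m)\gg m^{-2}$. ∎

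## C Proof of Theorem 6

We may assume $c\in[0,1]$. Let
$$F=I-ch=G(r,s)+\sum_a\varphi(x_a),\qquad G=H(r)+H(s)-ch.$$
Since $\mathbb P(h(Y)=0)\ll m^{-2}$, we have $Z_m(c)=\mathbb P(F(Y)<0)-\mathbb P(F(X)<0)+O(m^{-2})$.

A matrix contains $\lfloor n/2\rfloor^2$ disjoint $2\times2$ *blocks*. For a block $b$, let $v_b$ have $1$ on the diagonal of the block, $-1$ on its other two cells, and $0$ elsewhere. Translations along $v_b$ preserve the marginals.

Let $\Gamma(\lambda)$ be the supremum of $|m^{-1}\sum_je(\lambda f(j/m))|$ over all functions
$$f(t)=\varphi(p_1+t)+\varphi(p_2+t)+\varphi(p_3-t)+\varphi(p_4-t),\qquad p_i\in\mathbb R,$$
and all intervals of integers $j$ on which the four arguments lie in $[0,1]$. Clearly, $\Gamma\le2$.

**Lemma 15.** *For $|\lambda|\ge1$, we have $\Gamma(\lambda)\ll|\lambda|^{-1/2}+|\lambda|^{1/2}/m$. For $m\le|\lambda|\le m^2$, we have $\Gamma(\lambda)\ll m^{-1/6}$.*

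*Proof.* Let $\delta(t)$ be the smallest of the four arguments. We discard the $O(1)$ terms with $\delta<1/m$. We have $f''\asymp1/\delta$, and each dyadic range $\delta\asymp\eta$ consists of at most two intervals of length $O(\eta)$. By the second derivative test, it contributes $O(\eta^{1/2}(|\lambda|^{1/2}/m+|\lambda|^{-1/2}))$. Summation over $\eta$ proves the first bound.

For the second bound, note that $f''''\ge8$ and $|f'''|\le2\delta^{-2}$. We discard the $O(1)$ terms with $|f'''|<1/m$. Each of the $O(\log m)$ dyadic ranges $|f'''|\asymp\eta$ consists of at most two intervals, of length at most $\ell\ll\min\{\eta,\eta^{-1/2}\}$. By the third derivative test, it contributes
$$\ll\ell\,\eta^{1/6}(|\lambda|/m^3)^{1/6}+\ell^{1/2}\eta^{-1/6}|\lambda|^{-1/6}+1/m .$$
The sums of $\ell\eta^{1/6}$ and of $\ell^{1/2}\eta^{-1/6}$ over dyadic $\eta$ converge, and the claim follows. ∎

A *majorant* is a sum of boundedly many non-negative functions, each depending either on $(r,s)$ alone or on a single cell. Its *mass* is the sum of their Lebesgue integrals, taken over the pairs of probability vectors or over $[0,1]$, respectively.

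**Lemma 16.** *Fix $K$ disjoint blocks. Let $P(x,u)$ be invariant under the translations $x\mapsto x+v_b/m$ within $\Delta$, for each of these blocks. Suppose that $|P|$ has a majorant of mass $N$ that involves no cell of these blocks. Let $\tilde F(x,u)$ be obtained from $F(x)$ by evaluating some of the summands $G,\varphi(x_1),\dots,\varphi(x_k)$ at $R_ux$ instead of $x$. Then*
$$\big|\mathbb E\,P(X,u)\,e(\lambda\tilde F(X,u))\big|\ll N\,\Gamma(\lambda)^K.$$

*Proof.* Choose linear coordinates $(t,y)$, where $t\in\mathbb R^K$ runs along the $v_b$. Fix $u$, $y$, and the class of $t$ modulo $m^{-1}\mathbb Z^K$. The points of this class in $\Delta$ form a product of integer intervals, on which $P$ is constant.

Since $R_u$ commutes with these translations, $\tilde F$ is a constant plus one function $f$ for each block. So the sum over the class is at most $|P|(m\Gamma)^K$ in modulus. Integration over $t\in[0,1/m)^K$ leaves $\Gamma^K$ times the integral of the majorant over a bounded set of $y$.

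The marginals, and each cell outside the blocks, are affine functions of $y$ of full rank. So this integral is $O(N)$. ∎

Let $A_0=G(R_ux)-G(x)$, and let $A_a=\varphi((R_ux)_a)-\varphi(x_a)$ for $1\le a\le k$. We write $\mathbb E_u$ for the average over $u$, and $\mu$ for the smallest of the $2n$ marginals of $x$.

**Lemma 17.** *For $0\le a\le k$, the function $A_a^2$ has a majorant of mass $O(m^{-2})$, and $|\mathbb E_uA_a|$ has one of mass $O(m^{-2}\log m)$. These majorants depend only on $x_a$ if $a\ge1$, and only on $(r,s)$ if $a=0$.*

*Proof.* If $t,t'\in[0,1]$ and $|t-t'|\ll1/m$, then
$$|\varphi(t')-\varphi(t)|\ll m^{-1}\min\{1+\log(1/t),\ \log m\}.\tag{7}$$
This proves the claim on $A_a^2$, since $\log^2t$ is integrable.

For $a\ge1$, we use $0\le\varphi(t')-\varphi(t)-\varphi'(t)(t'-t)\le(t'-t)^2/t$. The rounding error of $x_a$ has mean zero and variance at most $\min\{m^{-2},x_a/m\}$. So $0\le\mathbb E_uA_a\le\min\{1/(m^2x_a),1/m\}$, and the mass is $O(m^{-2}\log m)$.

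For $a=0$, use the coordinates $w=(r_1,\dots,r_{n-1},s_1,\dots,s_{n-1})$. Rounding changes $w$ by a vector $\xi$ with mean zero and $\ell^1$-norm at most $\delta=2n^2/m$. The region $\mu<2\delta$ has measure $O(1/m)$, so Eq. (7) suffices there.

The function $G$ is the difference of the concave functions $H(r)+H(s)$ and $ch$. Let $g$ be either of them, and assume $\mu\ge2\delta$. The gap between $g$ and a supporting affine function at $w$ is convex and non-negative. On the $\ell^1$-ball of radius $\delta$, it is therefore at most the sum of its values at the vertices. Hence,
$$0\le g(w)-\mathbb E_ug(w+\xi)\le\sum_i\big(2g(w)-g(w+\delta e_i)-g(w-\delta e_i)\big).$$
Integrate the $i$-th summand along the direction $e_i$ in the convex region $\mu\ge2\delta$. The integral telescopes to two integrals of a first difference over intervals of length $\delta$. By Eq. (7), these are $O(m^{-2}\log m)$. ∎

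*Proof of Theorem 6: upper bounds.* Fix $K\ge4$ disjoint blocks. Lemma 16 with $P=1$ gives
$$|\mathbb Ee(\lambda F(X))|+|\mathbb Ee(\lambda F(Y))|\ll\Gamma(\lambda)^K.\tag{8}$$
The first term does not depend on $m$. Letting $m\to\infty$ in Lemma 15, we see that it is $O((1+|\lambda|)^{-K/2})$. So $F(X)$ has a bounded density, uniformly in $c$.

Put $\zeta_a=e(\lambda A_a)-1$ for $0\le a\le k$. Then
$$e(\lambda F(Y))-e(\lambda F(X))=e(\lambda F(X))\Big(\sum_a\zeta_a+\sum_{a<a'}\zeta_a\zeta_{a'}\prod_{a''>a'}e(\lambda A_{a''})\Big).$$
We apply Lemma 16 to each term, discarding the blocks that contain the cells $a$ or $a'$. In the first sum, we take $P=\mathbb E_u\zeta_a\ll|\lambda||\mathbb E_uA_a|+\lambda^2\mathbb E_uA_a^2$. In the second, we take $P=\zeta_a\zeta_{a'}\ll\lambda^2(A_a^2+A_{a'}^2)$. By Lemma 17,
$$|\mathbb Ee(\lambda F(Y))-\mathbb Ee(\lambda F(X))|\ll m^{-2}(|\lambda|\log m+\lambda^2)\,\Gamma(\lambda)^{K-2}.\tag{9}$$

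If $n\ge8$, take $K=16$ and apply Esseen's first inequality with $T=m^2$. For $|\lambda|\le m$, we have $\Gamma\ll(1+|\lambda|)^{-1/2}$, and Eq. (9) contributes $O(m^{-2}\log m)$. For $m\le|\lambda|\le m^2$, Eq. (8) contributes $O(m^{-8/3}\log m)$.

If $n\ge4$, take $K=4$ and $T=m^{4/3}$. Use Eq. (9) for $|\lambda|\le m^{2/3}$ and Eq. (8) above that value. By the first bound of Lemma 15, both ranges contribute $O(m^{-4/3})$. Lemma 9 concludes in both cases.

*Lower bound.* Let $n\ge8$. Since $\int_0^1Z_m(c)\,dc=\mathbb E\,IA(X)-\mathbb E\,IA(Y)$, Lemma 9 reduces the claim to
$$\mathbb E\,IA(Y)-\mathbb E\,IA(X)\gg m^{-2}\log m.\tag{10}$$
Each marginal of $X$ is a sum of $n$ cells, so $\mathbb P(\mu\le t)\ll t^n$ and $\mathbb E\mu^{-6}<\infty$. At the cost $O(m^{-n})$, we may restrict to the event $\mu\ge2n/m$. There, the marginals of $Y$ are at least half those of $X$.

The function $\phi=1/h$ is convex, because $h$ is concave and positive. Also, $\mu\le h\le\log n$. We write $IA(Y)-IA(X)$ as
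$$\phi(X)\big(I(Y)-I(X)\big)+I(X)\big(\phi(Y)-\phi(X)\big)+\big(\phi(Y)-\phi(X)\big)\big(I(Y)-I(X)\big).$$
By Jensen's inequality, the second term has non-negative mean given $X$. By Eq. (7), the third term is $O(m^{-2}\mu^{-3}(1-\log\min_aX_a))$. Its expectation is $O(m^{-2})$ by the Cauchy–Schwarz inequality.

In the first term, the part coming from $H(r)+H(s)$ has conditional mean $O(m^{-2}\mu^{-2})$, and thus expectation $O(m^{-2})$. What remains is $\phi(X)\sum_{a\ge1}\mathbb E_uA_a$, a sum of non-negative terms.

Let $\vartheta$ be the fractional part of $mX_1$. The rounding error of $X_1$ has variance $\vartheta(1-\vartheta)/m^2$. Since $\varphi''(t)=1/t$,
$$\phi(X)\,\mathbb E_uA_1\ge\frac{\vartheta(1-\vartheta)}{2m^2(X_1+1/m)\log n}.$$
Restrict further to the event that every other cell is at least $1/(2k)$, which implies $\mu\ge2n/m$ for large $m$. On this event, $X_1$ has a density bounded below on $[0,1/(2k)]$. The expectation of the right-hand side is therefore $\gg m^{-2}\log m$, and Eq. (10) follows. ∎
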